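# Worst-Case Approximation of Nonnegative Quadratic Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic Assignment Matching (QAM) asks for $k$ correspondences between two sets of $n$ points that maximize a sum of pairwise affinities. Lifted convex relaxations often solve it exactly in practice. We study what can be guaranteed on every input. We give a deterministic polynomial-time algorithm that approximates QAM within a factor $O(n^{0.54})$, for every nonnegative affinity matrix and every $k$.

The same algorithm approximates Max-2CSP, with nonnegative weights and $N$ variable–label pairs, within $O(N^{0.27})$. It needs no assumption on the constraints, the constraint graph or satisfiability. The best previous bound known to us is $O(N^{1/3})$, from 2009, and the conjectured limit is the exponent $1/4$.

The proof follows a chain of extremal candidate sets whose logarithmic sizes obey linear inequalities. The running time is a polynomial of very large degree, so the result is theoretical.

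## 1. Introduction

Many correspondence problems in geometry and vision are modeled by a score for each pair of candidate matches. This leads to the Quadratic Assignment Matching problem,

$$\max_{X\in\Pi_n^k}\ [X]^TW[X]. \tag{1}$$

Here $\Pi_n^k$ is the set of $n\times n$ sub-permutation matrices with $k$ ones, and $[X]$ lists the entries of $X$ in a vector. The affinities are often nonnegative, as in the isometric functional $W_{qrst}=\exp(-|\mathrm d^1_{qs}-\mathrm d^2_{rt}|^2/\sigma^2)$ built from the distances within two shapes.

Kezurer, Kovalsky, Basri and Lipman [KKBL15] proposed a semidefinite relaxation of (1) as a polynomial-time way to approximate this NP-hard problem. They proved that it dominates two standard relaxations. In their experiments it was usually exact on shapes, but a gap appeared on random objectives as $n$ grew. This leaves a basic question: how close to the optimum of (1) can a polynomial-time method always come?

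For full permutations and affinities of product form, $W_{qrst}=A_{qs}B_{rt}$ with $A,B\ge0$, a factor $O(\sqrt n)$ is known [MMS14]. The model of [KKBL15] has neither restriction. A general $W$ places an unrelated constraint on each pair of points, as in the maximum binary constraint satisfaction problem (Max-2CSP). For that problem the best ratio we know of is $O(N^{1/3})$ [CHK11], where $N$ counts variable–label pairs. At $N=n^2$ this is $n^{2/3}$.

We lower the exponent from $1/3$ to below $0.27$, while also enforcing injectivity and the order $k$. This gives a factor $O(n^{0.54})$ for (1) with any nonnegative $W$, and $O(N^{0.27})$ for Max-2CSP. It covers three quarters of the distance from $1/3$ to the threshold $1/4$ proposed in [CMMV17]. We do not reach $1/4$.

The algorithm is combinatorial. It splits sets of candidate matches by their degrees into other such sets, for a constant number of rounds. It then cuts the resulting sets into valid partial matchings and combines the best ones greedily. The main work is to prove that these sets always contain a good partial matching.

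## 2. Previous work

**Relaxations of quadratic matching.** With $k=n$, problem (1) is Lawler's form of the quadratic assignment problem [Law63]. Spectral [LH05] and lifted semidefinite relaxations [ZKRW98, KKBL15] bound the optimum of a given instance, and the latter are used in current exact solvers [HNT26]. Recovery guarantees are known for random models; see, e.g., [MWXY23, MVVW26]. Our guarantee assumes no model.

**Maximum quadratic assignment.** For nonnegative product affinities, Nagarajan and Sviridenko [NS09] obtained the ratio $O(\sqrt n\log^2n)$. Makarychev, Manokaran and Sviridenko [MMS14] improved it to $O(\sqrt n)$. They also ruled out the ratio $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial algorithms.

**Constraint satisfaction and dense subgraphs.** Peleg [Pel07] gave a square-root approximation for Label Cover. Charikar, Hajiaghayi and Karloff [CHK11] obtained $O(N^{1/3})$ for Max-Rep, the bipartite form of Max-2CSP. Better exponents are known under additional assumptions. Satisfiable projection games admit $1/4$ [MM17] and about $0.233$ [CMMV17]. General constraints admit $1/4+\varepsilon$ in a semi-random model with a random constraint graph [CMMV17].

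The results of [CMMV17] extend the log-density method of Bhaskara et al. [BCC\*10], which approximates Densest $k$-Subgraph within $N^{1/4+\varepsilon}$. In that problem any $k$ vertices form a solution. In ours, a large candidate set may consist of many labels for a few variables, so that only a small part of it can be used at once.

**Borrowed ideas.** Our splitting operation generalizes the "hair" and "backbone" steps of [BCC\*10], and the greedy assembly of small dense pieces follows [FKP01]. The chain in Section 6 is modeled on the Harder–Narasimhan filtration [HN75]. Its depth is bounded by the pigeonhole argument familiar from strong regularity [AFKS00]. The new ingredients are the use of this chain in place of a fixed sequence of steps, and the inequalities derived from it.

## 3. Problem statement

We use a formulation that contains both QAM and Max-2CSP. There are $N$ *items*, each with a *row* and a *column*. Two items *conflict* if they share a row or a column. A *matching* is a set of items without conflicts. Given an integer $k$ and a nonnegative rational matrix $W$ indexed by the items, the problem is

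$$\max\Big\{\sum_{v,v'\in X}W_{vv'}\ :\ X\text{ is a matching},\ |X|\le k\Big\}. \tag{2}$$

We may assume that $W$ is symmetric. Set

$$c_*=\frac1{2+\sqrt{8/e}}=0.2691\ldots$$

**Theorem 1** For every fixed $c>c_*$, a deterministic polynomial-time algorithm approximates (2) within a factor $O(N^c)$, for every $k$ and every nonnegative $W$.

**Corollary 1** The following approximation ratios are achievable in deterministic polynomial time:

- (i) $O(n^{0.54})$ for QAM, with any nonnegative $W$ and any $k\le n$;
- (ii) $O((nq)^{0.27})$ for Max-2CSP with $n$ variables, $q$ labels and nonnegative constraint weights.

*Proof* For (i), the items are the $n^2$ entries of $X$. A matching with fewer than $k$ items extends to one with exactly $k$. Since $W\ge0$, this does not lower its value.

For (ii), the items are the variable–label pairs. The row of an item is its variable, and each item has its own column. Let $W_{vv'}$ be the total weight of the constraints between the variables of $v$ and $v'$ that these two labels satisfy. Take $k=n$ and complete the resulting partial assignment arbitrarily. □

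## 4. Quadratic assignment matching algorithm

We build the algorithm in three stages. We reduce (2) to an unweighted bipartite problem, generate polynomially many small solutions, and assemble them.

### 4.1. Reduction to a bipartite graph

In the *bipartite problem*, at most $N$ items are divided into sides $V_1,V_2$, with no conflicts between the sides. A bipartite graph $\Gamma$ joins $V_1$ to $V_2$. The goal is a matching of at most $k$ items that spans as many edges of $\Gamma$ as possible.

**Lemma 1** A deterministic polynomial-time $\alpha$-approximation for the bipartite problem gives a deterministic polynomial-time $O(\alpha\log N)$-approximation for (2).

The proof is in Appendix A. From now on we treat the bipartite problem with $k\ge2$. We write $\Gamma(Z,Z')$ for the number of edges between two sets.

### 4.2. Candidate sets and pieces

The *load* of an item $v$ in a set $Z\ni v$ is the larger of two counts: the items of $Z$ in the row of $v$, and the items of $Z$ in its column.

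Let $Z$ and $Z'$ lie on opposite sides. To *split $Z$ against $Z'$*, discard the items of $Z$ with no neighbor in $Z'$. Group the remaining items $v$ into classes according to the pair

$$\big(\lfloor\log_2\Gamma(\{v\},Z')\rfloor,\ \lfloor\log_2(\text{load of }v\text{ in }Z)\rfloor\big).$$

There are at most $(1+\log_2N)^2$ classes.

Let $\mathcal S_0$ consist of $V_1$, $V_2$ and all singletons. Form $\mathcal S_{t+1}$ by adding to $\mathcal S_t$ all classes obtained by splitting one member of $\mathcal S_t$ against another. The family $\mathcal S_t$ is computable in time $N^{O(2^t)}$.

For a set $Z$ and an integer $1\le h\le N$, color $Z$ greedily, in a fixed order, so that conflicting items receive different colors. Cut each color class into parts of size $h$ and at most one smaller part. These parts are the *$h$-blocks* of $Z$, and each is a matching. If all loads in $Z$ are at most $\lambda$, then at most $2\lambda$ colors are used. Hence

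$$\#\{h\text{-blocks of }Z\}\le2\lambda+|Z|/h. \tag{3}$$

Fix a constant $T$. A *piece* is a pair $(X_1,X_2)$ with $|X_1|+|X_2|\le k$, where each $X_j\subseteq V_j$ is an $h_j$-block of a set in $\mathcal S_T$, for some $h_j$. All pieces can be listed in polynomial time.

### 4.3. Greedy assembly

For each pair of integers $1\le D_1,D_2\le N$, start from the input graph and define the *cost* of a piece as $D_1|X_1|+D_2|X_2|$. Repeat the following steps until no edge remains.

1. Compute $\mathcal S_T$ and list the pieces of the current graph.
2. Select a piece that maximizes $\Gamma(X_1,X_2)/\text{cost}$.
3. Delete its items and all items that conflict with them.

The union of the selected pieces is a matching. Record each selected piece, and each union of an initial sequence of selected pieces that has at most $k$ items. Return the best matching recorded over all choices of $D_1,D_2$.

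## 5. Approximation guarantee

We assume that $N$ exceeds a suitable constant, since smaller instances can be solved by enumeration. Logarithms without a subscript are to base $N$.

### 5.1. States

Fix a matching of at most $k$ items, and call the edges of $\Gamma$ that it spans *hidden*. A *state* is a triple $S=(Z_1,Z_2,E)$, where $Z_j\subseteq V_j$ and $E$ is a nonempty set of hidden edges between $Z_1$ and $Z_2$. Let $U_j\subseteq Z_j$ be the set of endpoints of $E$ on side $j$.

A *substate* is a state obtained by passing to subsets of $Z_1$, $Z_2$ and $E$. A state has *depth at most $t$* if $Z_1,Z_2\in\mathcal S_t$. Depth places no restriction on $E$, which appears only in the analysis.

To each state we attach the logarithmic sizes

$$z=\log\Gamma(Z_1,Z_2),\qquad z_j=\log|Z_j|,\qquad p=\log|E|,\qquad p_j=\log|U_j|.$$

They satisfy $0\le p\le z\le2$ and $0\le p_j\le z_j\le1$. We also use

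$$d_j=p-p_j,\qquad b_j=z-z_j-d_j,\qquad m=p_1+p_2-p,\qquad y=z_1+z_2-z-m.$$

The graph $E$ has average degree $N^{d_j}$ on side $j$ and density $N^{-m}$, so $d_j,m\ge0$. Between $Z_1$ and $Z_2$, the graph $\Gamma$ has $N^{b_j}$ times that average degree and $N^{-y}$ times that density. The definitions give

$$b_j+d_j+m+y=z_{3-j}\le1. \tag{4}$$

Given $\eta>0$, call a state *regular* if the following hold for $j=1,2$.

- **(R1)** Every item of $Z_j$ has at most $N^{z-z_j+\eta}$ neighbors in $Z_{3-j}$.
- **(R2)** Every load in $Z_j$ is at most $N^\eta|Z_j|/|U_j|$.
- **(R3)** Every item of $U_j$ has degree in $E$ between $N^{d_j-\eta}$ and $N^{d_j+\eta}$.

**Lemma 2** For every $\eta>0$ there is a constant $T_0$ such that the following holds for large $N$. Every state of depth at most $t$ has a regular substate of depth at most $t+T_0$ that keeps at least an $N^{-\eta}$ fraction of $E$.

The proof is in Appendix A.

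### 5.2. From states to pieces

**Proposition 1** For every regular state of depth at most $T$, there is a piece with $|X_j|\le|U_j|$ for $j=1,2$ and

$$\Gamma(X_1,X_2)\ge\tfrac19N^{p-y-2\eta}.$$

*Proof* Take $h_j=|U_j|$. By (3) and (R2), the set $Z_j$ has at most $3N^{z_j-p_j+\eta}$ blocks. Every pair of blocks is a piece, because $|U_1|+|U_2|\le k$. By averaging, some pair spans at least

$$\tfrac19N^{z-(z_1-p_1)-(z_2-p_2)-2\eta}=\tfrac19N^{p-y-2\eta}$$

edges. □

We therefore want a state with small $y$. We also want it to keep much of the original hidden degree, since selecting a piece may destroy all hidden edges at the rows and columns that it uses. The next proposition controls both losses together.

**Proposition 2** For every $\varepsilon>0$ there are constants $\eta\in(0,\varepsilon]$ and $T$ such that the following holds for large $N$. Every state $S_0=(V_1,V_2,E_0)$ has a regular substate $S$ of depth at most $T$ with

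$$y(S)+\max_{j=1,2}\big(d_j(S_0)-d_j(S)\big)\le c_*+\varepsilon. \tag{5}$$

We prove it in Section 6, after showing that it implies the theorem.

### 5.3. Proof of Theorem 1

Put $\varepsilon=(c-c_*)/6$ and take $\eta,T$ from Proposition 2. Let $E^*\ne\emptyset$ be the set of edges spanned by an optimal solution of the bipartite problem.

Lemma 2 gives a subgraph $H\subseteq E^*$ that satisfies (R3) and has $|H|\ge N^{-\eta}|E^*|$ edges. Let $n_j$ be its number of vertices on side $j$. Consider the run in which $D_j$ is the maximum degree of $H$ on side $j$. Then

$$|H|/n_j\le D_j\le N^\eta|H|/n_j,\qquad n_1+n_2\le k.$$

A selected item causes the deletion of at most two vertices of $H$, one in its row and one in its column. Both lie on its own side. So a round deletes at most twice as many edges of $H$ as the cost of its piece.

Suppose the total cost before a round is less than $|H|/4$. Then more than half of $H$ remains. Let $S_0$ consist of the current two sides and the remaining edges of $H$. It satisfies

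$$N^{d_j(S_0)}\ge|H|/(2n_j)\ge\tfrac12N^{-\eta}D_j.$$

Apply Proposition 2 in the current graph, and then apply Proposition 1 to the resulting state $S$. The piece obtained has cost at most

$$\sum_jD_jN^{p(S)-d_j(S)}\le4N^{\,p(S)+\eta+\max_j(d_j(S_0)-d_j(S))}.$$

By (5), its ratio of edges to cost is at least

$$\rho=\tfrac1{36}N^{-c_*-\varepsilon-3\eta}.$$

The piece selected by the algorithm is at least as good.

Edges remain as long as the total cost is below $|H|/4$. Hence there is a first round $t$ after which the total cost is at least $|H|/4$. The first $t$ pieces span at least $\rho|H|/4$ edges in total.

The first $t-1$ pieces contain fewer than $|H|/(4D_j)\le n_j/4$ items on side $j$, so their union is recorded. Piece $t$ is also recorded. One of these two matchings spans at least

$$\rho|H|/8\ge\tfrac1{288}N^{-c_*-5\varepsilon}|E^*|$$

edges. Lemma 1 loses a further factor $O(\log N)$, which is $O(N^\varepsilon)$. □

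## 6. Extremal chains

This section proves Proposition 2. We construct nested states, each of which nearly maximizes $(1+\kappa)p-z$, for decreasing values of a *slope* $\kappa$.

A special case explains the plan. Suppose that the whole descent to a single edge takes place at one slope $\kappa$. The inequalities below then give $y\le\kappa m$ and $b_j\ge\kappa d_j$. If every state loses at least $a$ in (5), then $y,d_j\ge a$, and (4) gives

$$1\ge\kappa a+a+a/\kappa+a\ge4a.$$

In general the two sides lose their degrees at different slopes. This is why we obtain $c_*$ in place of $1/4$.

### 6.1. Constructing the chain

Fix $0<\theta\le1/12$. Put $\kappa_i=\theta^{-1}(1+\theta)^{1-i}$ for $i\ge1$, and let $K$ be the first index with $\kappa_K\le\theta$. Set

$$\eta=\theta^3/K,\qquad \xi=\theta^2/K,\qquad \Phi_i(S)=(1+\kappa_i)\,p(S)-z(S).$$

All constants in $O(\theta)$ below are absolute. Each $\Phi_i$ takes values in an interval of length at most $3/\theta$. An application of Lemma 2 lowers it by at most $(1+\kappa_i)\eta\le2\xi$.

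Let $B=\lceil3/\eta\rceil$. Define constants backwards by

$$w_K=0,\qquad w_{i-1}=B(w_i+T_0)+T_0,$$

and put $T=w_0+\dots+w_{K-1}+T_0$.

**Lemma 3** There are regular states $S_1,\dots,S_K$ and integers $0=t_0\le t_1\le\dots\le t_K$ such that, for $1\le i\le K$:

- (a) $S_i$ is a substate of $S_{i-1}$ of depth at most $t_i$, and $t_i\le t_{i-1}+w_{i-1}$;
- (b) $\Phi_i(S_i)\ge\Phi_i(S_{i-1})-2\xi$;
- (c) every substate $R$ of $S_i$ of depth at most $t_i+w_i$ has $\Phi_i(R)\le\Phi_i(S_i)+3\xi$.

*Proof* Suppose $S_{i-1}$ is given. For $t\ge t_{i-1}$, let $\varphi(t)$ be the maximum of $\Phi_i$ over its substates of depth at most $t$. This function is nondecreasing and is at least $\Phi_i(S_{i-1})$. Its total increase is at most $3/\theta\le B\xi$. So one of the values $t=t_{i-1}+h(w_i+T_0)$, for $0\le h\le B$, satisfies

$$\varphi(t+w_i+T_0)\le\varphi(t)+\xi.$$

Apply Lemma 2 to a state attaining $\varphi(t)$. Call the result $S_i$ and put $t_i=t+T_0$. Then (a) holds. Moreover $\Phi_i(S_i)\ge\varphi(t)-2\xi$, which gives (b) and (c). □

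The first step loses few hidden edges. By (b),

$$(1+\kappa_1)\big(p(S_0)-p(S_1)\big)\le2+2\xi\le3.$$

Since $p_j$ cannot increase in a substate, this gives

$$d_j(S_0)\le d_j(S_1)+3\theta. \tag{6}$$

### 6.2. Inequalities along the chain

For $1\le i<K$ and any quantity $x$, write $\Delta_ix=x(S_i)-x(S_{i+1})$. The key observation is that a step of the chain can be carried out on one side only. By extremality, doing so cannot help much.

**Lemma 4** For $1\le i<K$ and $j=1,2$,

$$\Delta_iz_j\le(1+\kappa_i)\Delta_ip_j+6\xi, \tag{7a}$$

$$\Delta_iz\ge(1+\kappa_{i+1})\Delta_ip-2\xi. \tag{7b}$$

In addition, $y(S_K)\le3\theta$.

*Proof* Inequality (7b) is Lemma 3(b). For (7a), take $j=1$; the other case is symmetric. Write $S_i=(Z_1,Z_2,E)$ and use primes for the sets of $S_{i+1}$. Define

$$R=(Z_1',Z_2,E_R),\qquad E_R=\{\text{edges of }E\text{ with an endpoint in }U_1'\}.$$

This is a substate of $S_i$ of depth at most $t_{i+1}\le t_i+w_i$. Conditions (R1) and (R3) for $S_i$ give

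$$z(R)\le z(S_i)-\Delta_iz_1+\eta,\qquad p(R)\ge p(S_i)-\Delta_ip_1-\eta.$$

Substituting these into Lemma 3(c) yields

$$\Delta_iz_1-(1+\kappa_i)\Delta_ip_1\le3\xi+\eta+(1+\kappa_i)\eta\le6\xi.$$

For the last claim, apply the same argument to $S_K$ with $Z_j'=U_j'=\{u\}$, for any $u\in U_j$. Singletons belong to $\mathcal S_0$, so $R$ has depth at most $t_K$. We obtain $z_j-p_j\le\kappa_Kp_j+6\xi$ at $S_K$. Therefore

$$y(S_K)=(z_1-p_1)+(z_2-p_2)-(z-p)\le2\theta+12\xi\le3\theta.\qquad\square$$

**Lemma 5** For every $I\le K$ and $j=1,2$,

$$\sum_{1\le i<I}\kappa_i\,\Delta_id_j\le b_j(S_1)+O(\theta), \tag{8a}$$

$$\sum_{1\le i<I}\frac{\Delta_iy}{\kappa_i}\le m(S_1)+O(\theta). \tag{8b}$$

*Proof* We have $\kappa_{i+1}\ge(1-\theta)\kappa_i$ and $\Delta_ip\ge0$. Combining (7a) and (7b) with the definitions of $b_j$ and $y$ gives

$$\Delta_ib_j\ge\kappa_i\Delta_id_j-\theta\kappa_i\Delta_ip-8\xi, \tag{9a}$$

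$$\Delta_iy\le\kappa_i\Delta_im+\theta\kappa_i\Delta_ip+14\xi. \tag{9b}$$

By (7b), $\kappa_i\Delta_ip\le2(\Delta_iz+2\xi)$, and hence $\sum_i\kappa_i\Delta_ip\le5$. Also $b_j(S_I)\ge-\eta$ by (R1), because hidden degrees cannot exceed degrees in $\Gamma$. Summing (9a) now proves (8a).

For (8b), divide (9b) by $\kappa_i>\theta$ and sum. The error terms total at most $2\theta+14K\xi/\theta=16\theta$. The main terms total $m(S_1)-m(S_I)\le m(S_1)$. □

The following inequality compares these two kinds of sums. Its proof is in Appendix B.

**Lemma 6** Let $g_1,g_2$ be nonnegative, nonincreasing step functions on $[0,A)$ with $\max(g_1,g_2)>0$. Suppose that

$$\int_0^Ag_j\le\beta\quad(j=1,2),\qquad\int_0^A\frac1{\max(g_1,g_2)}\le\mu.$$

Then $\beta\mu\ge2A^2/e$, and consequently $\beta+\mu\ge\sqrt{8/e}\,A$.

### 6.3. Proof of Proposition 2

Let $a$ be the minimum of

$$L(S)=y(S)+\max_j\big(d_j(S_1)-d_j(S)\big)$$

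over all regular substates of $S_1$ of depth at most $T$. By (6), it suffices to show that $a\le c_*+O(\theta)$ and then choose $\theta$ small in terms of $\varepsilon$. We may assume that $A=a-3\theta$ is positive.

**An upper bound on $b_j+m$.** Taking $S=S_1$ gives $y(S_1)\ge a$.

Next, start from $S_1=(Z_1,Z_2,E)$ and pick $u\in U_1$. Apply Lemma 2 to the substate formed by $\{u\}$, $Z_2$ and the edges of $E$ at $u$. The result $S^\star$ has depth at most $T$, and its hidden graph is a star. So $m(S^\star)=d_2(S^\star)=0$.

Condition (R3) for $S_1$ and Lemma 2 give $d_1(S^\star)\ge d_1(S_1)-2\eta$. Condition (R1) on side 2 of $S^\star$ gives $y(S^\star)=z_2(S^\star)-z(S^\star)\le\eta$. Hence

$$a\le L(S^\star)\le d_2(S_1)+3\eta.$$

By symmetry the same bound holds with $d_1(S_1)$. Now (4) yields

$$b_j(S_1)+m(S_1)\le1-2a+3\eta\qquad(j=1,2). \tag{10}$$

**The slopes at which degree is lost.** Write $y_i=y(S_i)$. Let $I\ge1$ be the first index with $y_I\le3\theta$. It exists by Lemma 4, and $I\ge2$ because $y_1\ge a>3\theta$. Define

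$$f_{j,i}=\max_{1\le l\le i}\big(d_j(S_1)-d_j(S_l)\big),\qquad F_i=\max(f_{1,i},f_{2,i}).$$

These sequences are nondecreasing in $i$ and vanish at $i=1$. For $l\le i$, condition (R3) for $S_l$ gives $d_j(S_i)\le d_j(S_l)+\eta$. Therefore

$$0\le f_{j,i}-\big(d_j(S_1)-d_j(S_i)\big)\le\eta. \tag{11}$$

Since $L(S_i)\ge a$, we have $y_i+F_i\ge a$ for every $i$. The choice of $I$ then gives

$$F_I\ge A,\qquad y_i-y_I\ge\max(A-F_i,0)\quad(1\le i<I). \tag{12}$$

For $\ell\in[0,A)$, set $g_j(\ell)=\kappa_i$ if $f_{j,i}\le\ell<f_{j,i+1}$ for some $1\le i<I$. Otherwise set $g_j(\ell)=0$. These are nonincreasing step functions. Their maximum equals $\kappa_i$ when $F_i\le\ell<F_{i+1}$, so it is positive on $[0,A)$ by (12).

**A lower bound on $b_j+m$.** By (11) and (8a),

$$\int_0^Ag_j\le\sum_{1\le i<I}\kappa_i(f_{j,i+1}-f_{j,i})\le\sum_{1\le i<I}\kappa_i\Delta_id_j+K\kappa_1\eta\le b_j(S_1)+O(\theta).$$

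Put $\gamma_1=1/\kappa_1$ and $\gamma_i=1/\kappa_i-1/\kappa_{i-1}>0$ for $i\ge2$. The value of $1/\max(g_1,g_2)$ at $\ell$ is the sum of those $\gamma_i$ with $F_i\le\ell$. Using (12), summation by parts and (8b), we get

$$\begin{aligned}
\int_0^A\frac1{\max(g_1,g_2)}&=\sum_{1\le i<I}\gamma_i\max(A-F_i,0)\\
&\le\sum_{1\le i<I}\gamma_i(y_i-y_I)=\sum_{1\le i<I}\frac{\Delta_iy}{\kappa_i}\le m(S_1)+O(\theta).
\end{aligned}$$

Lemma 6 and (10) now give

$$\sqrt{8/e}\,(a-3\theta)\le\max_jb_j(S_1)+m(S_1)+O(\theta)\le1-2a+O(\theta).$$

Thus $a\le c_*+O(\theta)$, as required. □

## 7. Implementation details and limitations

The algorithm never computes the chain, which depends on the unknown optimum. It enumerates $\mathcal S_T$, and this family contains every candidate set used in the analysis.

The running time is $N^{O(2^T)}$ times a polynomial in the bit length of $W$. The constant $T$ depends only on $c$, but the value given by our proof is very large. The method is therefore not a practical substitute for the relaxation of [KKBL15]. Theorem 1 also does not bound the integrality gap of that relaxation.

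Nonnegativity of $W$ is used throughout. The theorem covers the isometric functional, but gives no multiplicative guarantee for minimizing a mismatch such as $\|XD^1-D^2X\|_F^2$. The earlier algorithms for product affinities, Densest $k$-Subgraph, satisfiable projection games and semi-random instances keep their better exponents in those cases.

## 8. Concluding remarks

We have shown that quadratic matching with arbitrary nonnegative affinities, of any order $k$, has a polynomial-time $O(n^{0.54})$-approximation. The same argument lowers the worst-case exponent of Max-2CSP from $1/3$ to below $0.27$.

Problem (2) contains Densest $k$-Subgraph as the case without conflicts, so an exponent below $1/4$ in Theorem 1 would improve on [BCC\*10]. Whether $1/4+\varepsilon$ is attainable remains open. Our proof loses against that value only in Lemma 6. If one of $g_1,g_2$ dominates the other, the Cauchy–Schwarz inequality gives $\beta\mu\ge A^2$, which leads to $1/4$. What remains is to handle chains in which the two functions cross.

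## A. Reduction and regularization

*Proof of Lemma 1* We treat the diagonal and off-diagonal parts of $W$ separately and return the better solution. The diagonal part is a maximum-weight bipartite matching problem with at most $k$ edges. It is solvable exactly in polynomial time.

For the off-diagonal part we may assume $k\ge2$. Let $w$ be the largest weight of a non-conflicting pair of distinct items; if no such pair has positive weight, there is nothing to prove. The optimum is at least $2w$. Pairs of weight below $w/N^2$ contribute at most $w$ in total, so we discard them.

Divide the remaining non-conflicting pairs into $O(\log N)$ classes, with weights within a factor two in each class. One class carries an $\Omega(1/\log N)$ fraction of the optimum.

Assign to each row and each column a value in $\{1,2\}$, drawn from a polynomial-size family of unbiased 4-wise independent assignments [ABI86]. Let $V_j$ consist of the items whose row and column both receive $j$. There are no conflicts between $V_1$ and $V_2$. A non-conflicting pair lands on opposite sides with probability $1/8$.

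For each class and each assignment, let $\Gamma$ consist of the pairs of that class that join $V_1$ to $V_2$. Run the given algorithm on all these graphs and keep the best output. For at least one graph, the output has value $\Omega(1/(\alpha\log N))$ times the optimum. □

*Proof of Lemma 2* Put $\Lambda=1+\log_2N$. In one round, split $Z_1$ against $Z_2$ and $Z_2$ against $Z_1$, using the old sets in both splits. Keep the pair of classes $Z_1',Z_2'$ that spans the most edges of $E$, together with those edges. This adds at most one to the depth and keeps at least a $\Lambda^{-4}$ fraction of $E$.

Stop after the first round in which $|Z_1||Z_2|\Gamma(Z_1,Z_2)$ falls by a factor less than $N^{\eta/2}$. This product lies in $[1,N^4]$, so there are at most $T_0=\lceil8/\eta\rceil+1$ rounds. In the last round each of its three factors falls by less than $N^{\eta/2}$.

Consider the last round. The items of $Z_j'$ have degrees into $Z_{3-j}$ in some interval $[D,2D)$. Thus

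$$D|Z_j'|\le\Gamma(Z_1,Z_2)\le N^{\eta/2}\Gamma(Z_1',Z_2'),$$

which gives (R1) for large $N$.

Their loads in $Z_j$ lie in some interval $[\lambda,2\lambda)$. At most $2|Z_j|/\lambda$ rows and columns contain $\lambda$ or more items of $Z_j$. Every item of $U_j'$ lies in one of them, and each contains at most one item of the matching $U_j'$. Hence

$$2\lambda\le4|Z_j|/|U_j'|\le4N^{\eta/2}|Z_j'|/|U_j'|,$$

which gives (R2). Both conditions remain true when more edges are removed from $E$.

To obtain (R3), we change only the current set $E$. Group its endpoints on each side by dyadic degree, and keep the pair of groups that spans the most edges. The resulting graph $E''$, with endpoint sets $U_j''$, has $|E''|\ge|E|/\Lambda^2$. Its degrees on side $j$ are at most

$$2|E|/|U_j''|\le2\Lambda^2|E''|/|U_j''|.$$

Now repeatedly delete any vertex on side $j$ whose current degree is below the fixed threshold $|E''|/(4|U_j''|)$. At least half of $E''$ survives. On each side the surviving degrees differ by a factor of at most $8\Lambda^2\le N^\eta$, which gives (R3).

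Altogether we have kept at least a $\frac12\Lambda^{-4T_0-2}\ge N^{-\eta}$ fraction of the original edges. □

## B. An inequality for two monotone functions

*Proof of Lemma 6* By rescaling, assume $A=1$. Add a nonnegative constant to each $g_j$ so that its integral equals $\beta$. This can only decrease $\int1/\max(g_1,g_2)$. Each $g_j/\beta$ is now a convex combination of the functions

$$\chi_x=x^{-1}\mathbf 1_{[0,x)},\qquad0<x\le1.$$

Define a nondecreasing weight and its primitive by

$$\omega(\ell)=\min\{(1-\ell)^{-2},e^2\},\qquad\Omega(x)=\int_0^x\omega.$$

Direct integration gives

$$\int_0^1\sqrt\omega=2,\qquad\Omega(1)=2e-1,\qquad(1-x)\,\Omega(x)\le x.$$

Let $x\le x'$. Since $\omega$ is nondecreasing and $1-x/x'\le1-x$, we have $(\Omega(x')-\Omega(x))/x'\le\Omega(1)-\Omega(x)$. Therefore

$$\int_0^1\omega\max(\chi_x,\chi_{x'})=\frac{\Omega(x)}x+\frac{\Omega(x')-\Omega(x)}{x'}\le\frac{1-x}x\,\Omega(x)+\Omega(1)\le2e.$$

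The maximum is convex in each argument, so $\int_0^1\omega\max(g_1,g_2)\le2e\beta$. The Cauchy–Schwarz inequality now gives

$$4=\Big(\int_0^1\sqrt\omega\Big)^2\le\int_0^1\omega\max(g_1,g_2)\cdot\int_0^1\frac1{\max(g_1,g_2)}\le2e\beta\mu.$$

Thus $\beta\mu\ge2/e$, and $\beta+\mu\ge2\sqrt{\beta\mu}\ge\sqrt{8/e}$. □
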